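# A Short Proof of the Ferris–Vlach Theorem on Earliness and Tardiness Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a one-paragraph proof of a theorem of Ferris and Vlach on nonpreemptive single machine scheduling without hard release times or deadlines. The theorem states that a nondecreasing cost of maximum earliness and maximum tardiness is minimized by translating an optimal maximum lateness schedule, provided that an associated function of one variable attains its minimum. The proof uses two translations and one rescaling, and relies on no earlier result. As in the original, the penalties may be asymmetric, discontinuous or infinite.

## 1 Introduction

When a job is penalized for starting early as well as for finishing late, it is no longer best to do all work as soon as possible. Ferris and Vlach [FV90, Theorem 7] showed that a large class of such problems can still be solved by minimizing maximum lateness and then moving the whole schedule along the time axis. The purpose of this note is to simplify the proof of their theorem.

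We use their model, in the case to which the theorem applies: there are no hard release times or deadlines. Each job $j \in N := \{1,\dots,n\}$ has a processing time $p_j>0$, a target start time $r_j$ and a due date $d_j>r_j$. A schedule is a function $\sigma:\mathbb{R}\to N\cup\{0\}$ whose value at $t$ is the job then on the machine, or $0$ if the machine is idle. By convention, $\sigma$ is lower semicontinuous and has finitely many discontinuities. It is feasible if, for each $j\in N$, the set $\{t \mid \sigma(t)=j\}$ is an interval of length $p_j$. The endpoints of this interval are the start time $S_j(\sigma)$ and the completion time $C_j(\sigma)$.

Let $X$ be the set of feasible schedules. For $\sigma\in X$ and $\alpha\in\mathbb{R}$, the translate

$$\sigma_\alpha(t) := \sigma(t+\alpha)$$

also belongs to $X$, and it runs every job $\alpha$ units earlier than $\sigma$ does. The maximum earliness, maximum tardiness and maximum lateness of $\sigma$ are

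$$E(\sigma):=\max_j \max\{0,\,r_j-S_j(\sigma)\},\qquad T(\sigma):=\max_j \max\{0,\,C_j(\sigma)-d_j\},$$

$$L(\sigma):=\max_j\,(C_j(\sigma)-d_j).$$

Earliness and tardiness are priced by nondecreasing functions $g,h:[0,\infty)\to[0,\infty]$.

The following examples describe the closest earlier work.

**Example 1** Sidney [Sid77] minimized $\max\{g(E(\sigma)),h(T(\sigma))\}$ for continuous penalties, assuming that $r_i<r_j$ implies $d_i\le d_j$. His method requires solving an equation of the form

$$g(x)=h(\Delta-x). \tag{1}$$

A faster algorithm is due to Lakshminarayan et al. [LLPR78]. Achuthan, Grabowski and Sidney [AGS81] dropped the ordering assumption. They reduced the problem to minimizing maximum tardiness with release times, for any feasible set closed under translation. Vlach [Vla83] required only one-sided continuity of the penalties. Our account of these papers follows [FV90].

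**Example 2** Ferris and Vlach [FV90, FV92] replaced the maximum of the two penalties by an arbitrary isotonic function of them, and equation (1) by a minimization. The proof in [FV90] has four stages.

- (a) Their Lemma 5 bounds $E$ and $T$ on the translates of an optimal maximum lateness schedule.
- (b) Their Lemma 6 bounds from below, by contradiction, the sum of $L(\sigma)$ and the maximum promptness $\max_j(r_j-S_j(\sigma))$.
- (c) The two lemmas and a further calculation give the exact cost of each of these translates.
- (d) An arbitrary schedule is compared with a translate by truncating its maximum earliness.

**Example 3** Hoogeveen [Hoo96] studied nondecreasing functions of maximum promptness and maximum lateness on a machine available from time zero, with a restriction on the differences $d_j-r_j$. He gave polynomial algorithms when idle time is forbidden or the objective is linear. His feasible set is not closed under all translations, so his problem differs from the one treated here.

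The theorem below belongs to Ferris and Vlach, and the idea of translating schedules comes from [AGS81] and [FV90]. Our contribution is a shorter argument. Stage (c) is eliminated, because an upper bound on the cost of one translate suffices. Stage (d) is replaced by multiplication by a single scalar. Once $E$ and $T$ are read as enlargements of the windows $[r_j,d_j]$, what is needed from (a) and (b) amounts to moving an interval, with no use of promptness or contradiction. We know of no simpler proof, although our direct comparison is with [FV90] only: the full texts of the other cited papers, including the journal version [FV92], were not available to us.

## 2 The general problem

Let $\psi:[0,\infty]^2\to\mathbb{R}\cup\{+\infty\}$ be isotonic, that is, nondecreasing in each argument. Then $F(a,b):=\psi(g(a),h(b))$ is isotonic on $[0,\infty)^2$. The problem is

$$\min_{\sigma\in X}\ f(\sigma):=F(E(\sigma),T(\sigma)). \tag{2}$$

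Let $Y$ consist of the schedules in $X$ that start no job $j$ before $r_j$. Let $\Delta$ be the minimum of $L$ over $Y$, and fix any $\eta\in Y$ with $L(\eta)=\Delta$. Thus $\eta$ solves $1|r_j|L_{\max}$. The minimum exists because there are finitely many job orders, and for each order it is best to start every job as early as possible.

In terms of windows, the definitions read as follows.

- $E(\sigma)$ and $T(\sigma)$ are the least $a,b\ge 0$ such that $\sigma$ runs every job $j$ within $[r_j-a,\ d_j+b]$.
- $\Delta$ is the least $c$ such that some schedule in $X$ runs every job $j$ within $[r_j,\ d_j+c]$.

**Theorem 4** (Ferris and Vlach) *Let $g$ and $h$ be nondecreasing and let $\psi$ be isotonic. Suppose that $\Delta>0$ and*

$$x^*\in\arg\min_{x\in[0,\Delta]}\ \psi(g(x),h(\Delta-x)). \tag{3}$$

*Then the schedule $\eta_{x^*}(t)=\eta(t+x^*)$ minimizes $f$ over $X$.*

**Proof** Take any $\sigma\in X$ and put $a:=E(\sigma)$, $b:=T(\sigma)$. Delayed by $a$, the schedule $\sigma$ runs every job $j$ within $[r_j,\ d_j+a+b]$. Hence $a+b\ge\Delta>0$, and $\lambda:=\Delta/(a+b)$ lies in $(0,1]$. Advanced by $x^*$, the schedule $\eta$ runs every job $j$ within $[r_j-x^*,\ d_j+\Delta-x^*]$. Therefore

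$$f(\eta_{x^*})\ \le\ F(x^*,\Delta-x^*)\ \le\ F(\lambda a,\lambda b)\ \le\ F(a,b)\ =\ f(\sigma), \tag{4}$$

where the outer inequalities hold because $F$ is isotonic, and the middle one holds by (3) because $\lambda a$ and $\lambda b$ are nonnegative with sum $\Delta$. □

Values of $F$ are only compared, never added or subtracted, so infinite penalties need no separate treatment. Apart from the existence of $\eta$, the only property of $X$ used is closure under translation. The proof therefore applies unchanged with preemption, precedence constraints or several machines, as long as these two properties hold. For the objective of Example 1, this generality was observed in [AGS81].

If $\Delta\le 0$, then $E(\eta)=T(\eta)=0$, so $\eta$ has the least possible cost $F(0,0)$. This justifies the whole procedure of [FV90], whenever the minimizer in Step 2 exists.

**Step 1** Solve $1|r_j|L_{\max}$ to obtain $\eta$ and $\Delta$.

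**Step 2** Take $x^*=0$ if $\Delta\le0$, and take $x^*$ as in (3) otherwise.

**Step 3** Return $\eta_{x^*}$.

The remaining results concern Step 2 and play no part in the proof of Theorem 4. The first shows that this step fails only when there is no optimal schedule to find. Write $\varphi(x):=F(x,\Delta-x)$.

**Corollary 5** *Let $g$ and $h$ be nondecreasing, let $\psi$ be isotonic and let $\Delta>0$. Then $f$ attains its minimum on $X$ if and only if $\varphi$ attains its minimum on $[0,\Delta]$, and in that case the two minima are equal.*

**Proof** If $x^*$ minimizes $\varphi$, then $\eta_{x^*}$ is optimal, and (4) with $\sigma=\eta_{x^*}$ gives $f(\eta_{x^*})=\varphi(x^*)$. Conversely, let $\sigma$ be optimal and define $a$, $b$, $\lambda$ as above. The outer inequalities in (4) do not use (3). Hence, for every $x\in[0,\Delta]$,

$$\varphi(\lambda a)\le f(\sigma)\le f(\eta_x)\le\varphi(x),$$

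so $\lambda a$ minimizes $\varphi$. □

For completeness, we include the sufficient condition for existence given by Ferris and Vlach. The argument is essentially that of [FV90, Lemma 9].

**Lemma 6** *If $g$, $h$ and $\psi$ are lower semicontinuous, $\psi$ is isotonic and $\Delta>0$, then some $x^*$ satisfies (3).*

**Proof** Choose $x_k\in[0,\Delta]$ with $\varphi(x_k)\to\inf\varphi$. Since $[0,\Delta]\times[0,\infty]^2$ is compact, we may assume that $(x_k,\,g(x_k),\,h(\Delta-x_k))$ converges to some $(x^*,u,v)$. Lower semicontinuity of $g$ and $h$ gives $g(x^*)\le u$ and $h(\Delta-x^*)\le v$. The two assumptions on $\psi$ then give $\varphi(x^*)\le\psi(u,v)\le\inf\varphi$. □

Finally, we return to Example 1, where $\psi(u,v)=\max\{u,v\}$. Suppose that $\Delta>0$ and that $z\in[0,\Delta]$ solves (1). For $x\in[z,\Delta]$ we have $\varphi(x)\ge g(x)\ge g(z)=\varphi(z)$, and for $x\in[0,z]$ we have $\varphi(x)\ge h(\Delta-x)\ge h(\Delta-z)=\varphi(z)$. Thus $z$ satisfies (3), and Theorem 4 shows that $\eta_z$ is optimal.
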